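# Regression Trees Can Learn Integrated Gradients Without Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree has exact integrated gradients: each jump of its prediction, along the path from a reference point to an input, is credited to the feature whose threshold was crossed. We show that these attributions can estimate those of the regression function even when it is nowhere differentiable. Throughout, noise is sub-Gaussian, and squared error is averaged over inputs and reference points in the unit cube.

For CART, suitably stopped or pruned, we assume sufficient impurity decrease and $s\ge2$ relevant features, which have a positive Hölder density and are independent of the rest. For $\beta$-Hölder functions with $1/2<\beta\le1$, the error from $N$ samples is at most $N^{-(2\beta-1)/(2\beta+s)}$ up to logarithms, and this exponent is minimax optimal. With one Hölder exponent per feature, CART is consistent whenever at most one exponent is $1/2$ or less. Otherwise no estimator is uniformly consistent.

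For uniform features we also treat functions of bounded total leaf weight, which may be discontinuous, with no impurity assumption. Their minimax error is $N^{-1/2}$ up to logarithms in every fixed dimension above one, and a tree ensemble found by linear programming attains it.

## 1 Introduction

Regression trees are a standard way to make predictions from tabular data, and integrated gradients are a standard way to explain predictions. The two seem poorly matched, since a tree is locally constant. Wycoff (2025) connected them by reading a finite difference off each split and integrating the resulting gradient estimates. The theory in that article covers twice differentiable functions and a tree that cycles through the features, splitting at medians without looking at the response. It leaves open what happens for greedy trees and for nondifferentiable functions.

In this article we take up both questions for integrated gradients. This requires a different estimator, because the finite differences can diverge on rough functions (Section 5.2). We use the exact integrated gradients of the fitted tree.

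It is not evident that these should converge. A path through leaves of width $h$ meets about $1/h$ of them, each with a fitting error of order $h^\beta$. The errors telescope in the sum over all features, but not within a single feature. Adding them up gives $h^{\beta-1}$, which does not vanish even for Lipschitz functions. A greedy tree may also produce leaves far thinner than $h$.

We show that the errors cancel along a typical path, provided that thin leaves carry little error. We then show that greedy splitting enforces this property.

Our contributions are the following. All of them concern squared error averaged over inputs and reference points.

1. Under sufficient impurity decrease and the sparse Hölder model of Assumption 1, CART attains the minimax attribution exponent $(2\beta-1)/(2\beta+s)$ for $1/2<\beta\le1$. It is told neither $\beta$ nor which features matter.
2. Under the same assumptions, with smoothness varying by feature, we find the exact boundary of uniform consistency. One feature may be arbitrarily rough, but the second roughest needs an exponent above $1/2$. CART succeeds throughout this range.
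3. For uniform features in fixed dimension and targets of bounded leaf weight, we bound the error of every tree ensemble, however trained, and determine the minimax exponent, which is $1/2$.

Section 2 reviews earlier work and Section 3 defines the estimator and its target. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Background

### 2.1 Gradient-based Interpretation of Trees

Let $Q=[0,1]^P$ with $P\ge2$. For a continuously differentiable $f$, an input $x$ and a reference point $x^*$, the integrated gradient of feature $p$ is
$$
\mathrm{IG}_pf(x,x^*)=(x_p-x_p^*)\int_0^1\partial_pf\big(x^*+\alpha(x-x^*)\big)\,d\alpha \tag{1}
$$
(Aumann and Shapley, 1974; Sundararajan et al., 2017).

The extension of (1) to trees by summing jumps is due to Merrill et al. (2019), and Hentschel (2026) develops it under the name TreeIG. These works explain the fitted model. We know of no earlier convergence rate for the sum of jumps as an estimator. Whether accurate prediction implies accurate explanation has recently been studied for global importance measures (arXiv:2612.43029).

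Our starting point is a classical fact of tomography: integration over lines gains half a derivative in mean square (Natterer, 1986). Functions with jumps lie outside the Sobolev space $H^{1/2}$, so trees require a refinement of it.

### 2.2 Greedy Trees and Ensembles

Chi et al. (2022) introduced sufficient impurity decrease to analyze the CART algorithm of Breiman et al. (1984). Their prediction rates, and the sharper ones of Mazumder and Wang (2023), have exponents that depend on the constant in that condition.

Xu et al. (2026) obtain nearly minimax pointwise prediction rates for early-stopped CART, using further structural conditions in dimensions above one. Two of our ingredients have counterparts in their work: a uniform comparison of empirical and population gains, and a one-dimensional lemma that keeps near-optimal splits from producing very short children.

Ki and Guntuboyina (2026) identify the function class underlying XGBoost's $\ell_1$ penalty and show that its minimax squared prediction error is $N^{-2/3}$ up to logarithms. We study attribution over essentially that class. Our estimator for it follows the strategy of del Álamo et al. (2021), who minimize a variation norm under multiscale residual constraints and then apply an interpolation inequality.

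## 3 Integrated Gradients of Trees and Rough Functions

### 3.1 Trees

A *box* is a product of subintervals of $[0,1]$. A tree or tree ensemble is a finite sum $g=\sum_B\theta_B1_B$ over its leaves, which are boxes.

> **Algorithm 1: Sum of jumps** (Merrill et al., 2019).
> Start with the zero vector in $\mathbb R^P$. For each leaf $B$ met by the segment from $x^*$ to $x$:
>
> 1. If $x^*\notin B$, add $\theta_B$ to the coordinate normal to the face through which the segment enters.
> 2. If $x\notin B$, subtract $\theta_B$ from the coordinate normal to the face through which it leaves.

These faces are unambiguous for almost every pair $(x,x^*)$. The relevant leaves are found by descending the tree and clipping the segment at each split.

The *leaf weight* $V(g)$ is the infimum of the total variation of a signed measure $\mu$ on boxes such that $g(x)=\int1_B(x)\,d\mu(B)$ for every $x$. An ensemble has $V(g)\le\sum_B|\theta_B|$. Up to the treatment of constants and endpoints, this is the complexity measure of Ki and Guntuboyina (2026) with unrestricted depth.

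### 3.2 Rough Functions

We measure attributions and their errors by
$$
\|F\|^2=\int_Q\int_Q|F(x,x^*)|^2\,dx\,dx^*,\qquad \mathcal L(g,f)=\|\mathrm{IG}g-\mathrm{IG}f\|^2 .
$$

To define $\mathrm{IG}f$ when $f$ has no gradient, extend $f\in L^2(Q)$ to be even and $2$-periodic in each coordinate, and write
$$
c_k(f)=2^{-P}\int_{[-1,1]^P}f(x)\exp(-i\pi k\cdot x)\,dx,\qquad k\in\mathbb Z^P.
$$
Let $k_{(1)}\ge k_{(2)}$ be the two largest of $|k_1|,\dots,|k_P|$. Set $W(0)=1$ and
$$
W(k)=1+\frac{k_{(2)}^2}{k_{(1)}},\qquad \|f\|_{\mathcal H}^2=\sum_kW(k)|c_k(f)|^2 .
$$
Let $\mathcal H$ be the space on which this norm is finite. Finally, let $f_\varepsilon$ be the convolution of $f$ with $\varepsilon^{-P}\phi(\cdot/\varepsilon)$, where $\phi$ is a smooth, compactly supported probability density that is even in each coordinate.

**Proposition 3.1.**

1. *If $f\in\mathcal H$, then $\mathrm{IG}f_\varepsilon$ converges in $\|\cdot\|$ as $\varepsilon\to0$. The limit $\mathrm{IG}f$ does not depend on $\phi$, and $\|\mathrm{IG}f\|\le C_P\|f\|_{\mathcal H}$.*
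2. *$\mathcal H$ contains all $C^1$ functions and all tree ensembles. For these the limit is given almost everywhere by (1) and by Algorithm 1, respectively.*
3. *Conversely, if $f\in L^2(Q)$ vanishes near $\partial Q$ and $\|\mathrm{IG}f_\varepsilon\|$ stays bounded, then $f\in\mathcal H$.*

The weight $W$ is large only when two coordinates oscillate together. This is why axis-aligned jumps are allowed, and why the second roughest feature governs the rates below.

## 4 Asymptotic Analysis

We observe $N\ge2$ independent, identically distributed pairs $(x_n,y_n)$ with $x_n\in Q$ and $y_n=f(x_n)+\epsilon_n$. The noise satisfies $\mathbb E[\exp(t\epsilon_n)\mid x_n]\le\exp(\sigma^2t^2/2)$ for all real $t$, which includes binary responses. Let $\nu$ be the law of $x_n$ and $\nu_N$ the empirical law. Write $f_A$ for the $\nu$-mean of $f$ on $A$, and $\bar y_A$ for the mean response in $A$.

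### 4.1 Greedy Trees

The population and empirical gains from splitting a box $A$ into $A_l$ and $A_r$ are
$$
\Delta=\frac{\nu(A_l)\nu(A_r)}{\nu(A)}(f_{A_l}-f_{A_r})^2,\qquad
\hat\Delta=\frac{\nu_N(A_l)\nu_N(A_r)}{\nu_N(A)}(\bar y_{A_l}-\bar y_{A_r})^2 .
$$
A gain is zero if a child has mass zero.

CART chooses a split with two nonempty children that maximizes $\hat\Delta$, and predicts $\bar y_B$ on a leaf $B$. By *CART with parameter $\lambda$* we mean either standard version:

- **Early stopping.** A node is split exactly when its largest empirical gain exceeds $\lambda$.
- **Pruning.** The tree is grown fully, then replaced by a rooted subtree minimizing the mean squared training error plus $\lambda$ times the number of leaves.

There is no sample splitting and no constraint on the shape of the leaves.

**Assumption 1.** The function $f$ depends only on a set $S$ of $s\ge2$ features, which we label $1,\dots,s$. The vector $x_S$ has a density $\rho\ge1/L$ on $[0,1]^s$ and is independent of the other features, each of which has a continuous distribution. There are exponents $0<\beta_1\le\dots\le\beta_s\le1$ such that both $g=f$ and $g=\rho$ satisfy
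$$
|g|\le L,\qquad |g(x)-g(x')|\le L\sum_{p\le s}|x_p-x_p'|^{\beta_p}. \tag{2}
$$

**Assumption 2 (sufficient impurity decrease).** There is $\kappa>0$ such that, for every box $A$ restricting only features in $S$, the supremum $\Delta^*(A)$ of the population gains satisfies
$$
\Delta^*(A)\ge\kappa\,U(A),\qquad U(A):=\int_A(f-f_A)^2\,d\nu .
$$

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold with $\beta_2>1/2$, and put $\Gamma=\sum_{p\le s}1/\beta_p$. Then $f\in\mathcal H$. Let $\hat f$ be CART with parameter $C_0\log(NP)/N\le\lambda\le1/2$. With probability at least $1-1/N$, the tree splits only on $S$, and*
$$
\|\hat f-f\|_2^2\le C\lambda^{\frac2{2+\Gamma}},\qquad
\mathcal L(\hat f,f)\le C\lambda^{\frac{2-1/\beta_2}{2+\Gamma}}\log\frac1\lambda .
$$
*Here $C_0$ depends only on $s,L,\sigma,\kappa$, and $C$ depends on these and on the exponents.*

If all exponents equal $\beta$ and $\lambda$ is of order $\log(NP)/N$, the attribution error is at most
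$$
C\Big(\frac{\log(NP)}N\Big)^{\frac{2\beta-1}{2\beta+s}}\log N .
$$
The exponent does not involve $\kappa$, and the same $\lambda$ serves both prediction and attribution. The next result holds for every estimator, whether or not it is built from trees.

**Theorem 4.2.** *Let the features be uniform and the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Fix $s$ and the exponents, take $L$ sufficiently large and $\kappa$ sufficiently small, and put $\Gamma'=\Gamma-1/\beta_1+1/\beta_2$. There is $c>0$, independent of $N$ and $P$, such that every estimator $\hat F$ satisfies*
$$
\sup_f\ \mathbb E\|\hat F-\mathrm{IG}f\|^2\ge c\,N^{-\frac{2-1/\beta_2}{2+\Gamma'}} .
$$
*The supremum is over $f\in\mathcal H$ satisfying Assumptions 1 and 2.*

Projecting an estimate onto a ball containing all possible targets converts our high-probability bounds into bounds in expectation, at an additive cost $O(1/N)$. CART is therefore minimax optimal up to logarithms whenever $\beta_1=\beta_2>1/2$. If $\beta_2\le1/2$, the lower bound does not tend to zero, so the condition on $\beta_2$ in Theorem 4.1 is sharp.

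For the median tree studied by Wycoff (2025), Assumption 2 is unnecessary.

**Corollary 4.3.** *Fix $P$, let the features be uniform, and let $f$ satisfy (2) with $s=P$ and all exponents equal to $\beta\in(1/2,1]$. Let $\hat f$ be the cyclic median tree of depth $K$, where $2^K\asymp(N/\log N)^{P/(2\beta+P)}$. For large $N$, with probability at least $1-1/N$,*
$$
\mathcal L(\hat f,f)\le C(\log N/N)^{(2\beta-1)/(2\beta+P)}\log N .
$$

### 4.2 Tree Ensembles

We now drop Assumptions 1 and 2. For an ensemble $g$, let $\bar r_B$ be the mean of the residuals $y_n-g(x_n)$ in a box $B$, and define
$$
G(g)=\max_B\ \nu_N(B)\,\bar r_B^{\,2}.
$$
This is the largest reduction in mean squared training error available from adding one more leaf.

**Theorem 4.4.** *Fix $P\ge2$, let the features be uniform, and suppose $V(f)<\infty$. There are positive constants $C_0,C,c$, depending only on $P$ and $\sigma$, for which the following hold.*

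1. *With probability at least $1-1/N$, simultaneously for all ensembles $g$,*
$$
\mathcal L(g,f)\le C\,V\Big(\sqrt{G(g)}+V\sqrt{\log N/N}\Big)\log N,\qquad V:=1+V(f)+V(g).
$$
2. *Let $\hat f$ minimize $\sum_B|\theta_B|$ among ensembles with $G\le C_0\log N/N$. This is a linear program of size polynomial in $N$. With probability at least $1-1/N$,*
$$
\mathcal L(\hat f,f)\le C(1+V(f))^2N^{-1/2}(\log N)^{3/2}.
$$
3. *Under $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$, every estimator satisfies*
$$
\sup_{V(f)\le1}\mathbb E\|\hat F-\mathrm{IG}f\|^2\ge cN^{-1/2}.
$$

Part 1 applies to any forest or boosted ensemble. Given a bound on $V(f)$, it involves only quantities available from the training data and the fitted leaves.

## 5 Examples

### 5.1 Nowhere Differentiable Functions Covered by Theorem 4.1

For $\beta<1$, choose an even integer $b$ with $b^{1-\beta}\ge14$ and let
$$
u_\beta(t)=\sum_{j\ge0}b^{-\beta j}\sin(2\pi b^jt).
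$$
For $\beta=1$, let $u_1(t)=2t$ and $b=2$. Consider
$$
f(x)=\sum_{p\le s}u_{\beta_p}(x_p)+g(x_S), \tag{3}
$$
where $g$ is any function satisfying (2) with constant $1/2$. It may contain interactions of every order.

Under uniform features, all these functions satisfy Assumptions 1 and 2 with common $L$ and $\kappa$ (Lemma A.5). The proof also shows that $f$ oscillates by at least $cw^{\beta_p}$ on every segment of length $w$ parallel to axis $p$. If $\beta_p<1$, it therefore has no finite $p$th partial derivative anywhere.

### 5.2 Finite Differences Can Diverge

Wycoff's estimate of a partial derivative is twice the difference between the child means, divided by the parent's width. Consider its population version for uniform features, in which splits fall at midpoints.

Suppose the last splits on feature 1 act on intervals of length $h$, and let $f(x)=h^\beta\sin(2\pi x_1/h)$ with $\beta\le1$. These functions lie in a fixed Hölder ball. Every such split reports the slope $-(8/\pi)h^{\beta-1}$, so the estimated attribution is $-(8/\pi)h^{\beta-1}(x_1-x_1^*)$. The true attribution has size at most $2h^\beta$. As the tree deepens, the worst-case error fails to vanish for $\beta=1$ and diverges for $\beta<1$.

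### 5.3 Why Reference Points Are Averaged

Fix $x^*$. Take a nonzero smooth $\chi\ge0$ supported in the interior of $Q$, away from the hyperplanes $x_1=x_1^*$ and $x_2=x_2^*$. The ratio $\varphi(x)=(x_2-x_2^*)/(x_1-x_1^*)$ is constant along rays from $x^*$.

The functions $g_h=h\chi\sin(\varphi/h)$ have bounded Lipschitz constants and tend uniformly to zero, whereas
$$
\mathrm{IG}_2g_h(x,x^*)=\varphi(x)\cos\big(\varphi(x)/h\big)\int_0^1\chi\big(x^*+\alpha(x-x^*)\big)\frac{d\alpha}\alpha+O(h).
$$
Since $\cos^2$ averages to $1/2$, this does not tend to zero in $L^2(dx)$. Under Gaussian noise, no estimator can therefore be uniformly consistent over a Lipschitz ball at a prescribed reference point.

## 6 Discussion

**Summary:** We analyzed the exact integrated gradients of fitted trees as estimators. Under the assumptions of Section 4, they reach the minimax exponent for rough Hölder functions with $\beta_1=\beta_2>1/2$, and for functions of bounded leaf weight.

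**Limitations:** The CART theorem needs sufficient impurity decrease, and its constants depend on $s$. When $\beta_1<\beta_2$, our upper and lower exponents differ, and we claim sharpness only for the consistency threshold. The ensemble theorem assumes uniform features in fixed dimension. It does not show that any particular boosting algorithm keeps both $V$ and $G$ small.

**Conclusions:** A tree does not have to estimate a gradient in order to estimate an integrated gradient. For the Hölder classes above, it suffices that the tree predicts well and that its thin leaves carry little error.

**Future Work:** The main remaining question is whether ordinary gradient boosting attains the rate in Theorem 4.4. It would also be useful to treat random feature subsampling and to determine which logarithms are necessary.

## A Proofs

Constants $C,c>0$ may change from line to line. Norms of periodic functions use normalized measure on $[-1,1]^P$, so for reflected functions they agree with norms on $Q$. We write $|B|$ for volume and $\mathbf e_p$ for the $p$th unit vector. Means over sets of mass zero are taken to be zero.

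Constants in Sections A.1 and A.2 may depend on the dimension. For Theorems 4.1 and 4.2 we apply those sections in dimension $s$.

### A.1 Fourier Estimates

Put $k'=\max_{p\ge2}|k_p|$ and $\omega_p(g,t)=\|g(\cdot+t\mathbf e_p)-g\|_2$. Note that $W(k)\le1+k_{(2)}\le1+k'$.

**Lemma A.1.** *For $R\ge1$,*
$$
\sum_{R\le k'<2R}W(k)|c_k(g)|^2\le CR\sum_{p\ge2}\omega_p\Big(g,\frac1{2R}\Big)^2, \tag{4}
$$
$$
\sum_{k_{(1)}\ge R}W(k)|c_k(g)|^2\le CV(g)^2/R. \tag{5}
$$
*If $f$ satisfies (2) with $\beta_2>1/2$, then*
$$
\sum_{k'\ge R}W(k)|c_k(f)|^2\le CR^{1-2\beta_2}. \tag{6}
$$
*In particular, such $f$, and all $g$ with $V(g)<\infty$, belong to $\mathcal H$.*

*Proof.* If $R\le|k_p|<2R$, then $|\exp(i\pi k_p/(2R))-1|^2\ge2$. Parseval's identity and $W\le1+k'$ give (4). Reflection preserves (2), so $\omega_p(f,t)\le Lt^{\beta_p}$. Summing (4) over $R,2R,4R,\dots$ gives (6).

The coefficients of a reflected box indicator are products of integrals of $\cos(\pi k_px_p)$ over intervals. Hence $|c_k(g)|\le V(g)\prod_p(1\vee|k_p|)^{-1}$. After ordering the coordinates and summing out all but the two largest, the left side of (5) is at most
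$$
CV(g)^2\sum_{k_1\ge R}k_1^{-2}\sum_{k_2=0}^{k_1}\frac{1+k_2^2/k_1}{(1\vee k_2)^2}.
$$
The inner sum is bounded, which proves (5). The last assertion follows by taking $R=1$, since $W=1$ at the remaining frequencies. ∎

**Proof of Proposition 3.1.** For a smooth $2$-periodic $g$, not necessarily even, and $0<\delta\le1$, define
$$
J_\delta(g)=\int_{[-\delta,\delta]^P}2^{-P}\int_{[-1,1]^P}|\mathrm{IG}g(z+v,z)|^2\,dz\,dv .
$$
For fixed $v$, the function $z\mapsto\mathrm{IG}_pg(z+v,z)$ has Fourier coefficients
$$
c_k(g)\,i\pi k_pv_p\int_0^1\exp(i\pi\alpha k\cdot v)\,d\alpha .
$$
With $\Phi(u)=\sin^2(\pi u/2)/(\pi u/2)^2$, Parseval's identity gives
$$
J_\delta(g)=\sum_km_\delta(k)|c_k(g)|^2,\qquad m_\delta(k)=\pi^2\int_{[-\delta,\delta]^P}\Phi(k\cdot v)\sum_pk_p^2v_p^2\,dv .
$$
We claim that
$$
c_\delta W(k)\le m_\delta(k)\le CW(k)\qquad(k\ne0). \tag{7}
$$
By symmetry, assume $k_1\ge k_2\ge\dots\ge0$, and write $u=k\cdot v$.

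For the upper bound, $k_1v_1=u-\sum_{p\ge2}k_pv_p$ implies $\sum_pk_p^2v_p^2\le2u^2+Ck_2^2$. Now use $u^2\Phi(u)\le1$ and $\int_{\mathbb R}\Phi(u)\,dv_1=2/k_1$.

For the lower bound, $\sum_pk_p^2v_p^2\ge u^2/P$ gives $m_\delta(k)\ge(4/P)\int\sin^2(\pi u/2)\,dv$. The integral in $v_1$ is at least $\delta\big(1-\sup_{t\ge\pi\delta}|\sin t|/t\big)$, so $m_\delta(k)\ge c_\delta$. Next restrict to $v_2,\dots,v_P\in[\delta/(4P),\delta/(2P)]$ and $|u|\le\delta/2$. Then $v_1$ ranges over a subinterval of $[-\delta,\delta]$ of length $\delta/k_1$, and $\Phi(u)\ge1/2$. The term $p=2$ gives $m_\delta(k)\ge c_\delta k_2^2/k_1$. This proves (7).

*Part 1.* For smooth periodic $g$ we have $\|\mathrm{IG}g\|^2\le2^PJ_1(g)\le C\|g\|_{\mathcal H}^2$. By dominated convergence of the Fourier coefficients, $f_\varepsilon\to f$ in $\mathcal H$ for every $\phi$. All three claims follow.

*Part 2.* Membership follows from Lemma A.1. For $C^1$ functions, the mollified gradients converge uniformly along every interior segment.

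For a box $B$, almost every segment has its endpoints off the hyperplanes bounding $B$ and $Q$, and meets no two of them at the same point. For small $\varepsilon$, near each point of such a segment, $(1_B)_\varepsilon$ is either constant or a function of the single coordinate normal to a nearby face. Integrating across that face contributes $+1$ to this coordinate on entry and $-1$ on exit. Linearity gives Algorithm 1.

*Part 3.* For some $\delta>0$ and all small $\varepsilon$, the function $f_\varepsilon$ vanishes within distance $\delta$ of every hyperplane $\{x_p\in\mathbb Z\}$. A segment with $|v|_\infty\le\delta$ therefore either has zero attribution or stays in one unit cube. Integrated gradients are invariant under coordinate reflections, so $J_\delta(f_\varepsilon)\le\|\mathrm{IG}f_\varepsilon\|^2$. Apply (7) and Fatou's lemma. ∎

**Lemma A.2.** *Let $B\subset[1/4,3/4]^P$ have sides $w_1=w_2=h\le1/(8P)$ and $w_p\ge h$ for $p\ge3$. If $g\ge0$ is smooth and supported in $B$, then*
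$$
\|\mathrm{IG}g\|^2\ge c\,\frac{(\int g)^2}{h|B|}.
$$

*Proof.* Extend $g$ by zero to $[-1,1]^P$, without reflecting, and periodize. A segment with $|v|_\infty\le1/4$ that meets $B$ lies in $Q$, so $J_{1/4}(g)\le\|\mathrm{IG}g\|^2$.

If $|k_p|\le1/(2Pw_p)$ for all $p$, the phase $\pi k\cdot x$ stays within $\pi/4$ of its value at the center of $B$. Thus $|c_k(g)|\ge c\int g$. At least $c/|B|$ such frequencies also have $k_1,k_2\ge1/(4Ph)$, and these satisfy $W(k)\ge1/(8Ph)$. Apply (7). ∎

### A.2 A Criterion on Thin Leaves

**Proposition A.3.** *Let $f$ satisfy (2) with $s=P$ and $\beta_2>1/2$. Let $g$ be a single tree and put $e=g-f$. Let $\Theta_p(r)$ be the union of the leaves whose $p$th side is at most $r$. Suppose that, for some $0<a\le1$,*
$$
\|e\|_2^2\le Ma^2,\qquad \int_{\Theta_p(r)}e^2\le Mr^{2\beta_p}\quad\text{for all }p\ge2,\ 0<r\le a^{1/\beta_p}.
$$
*Then*
$$
\mathcal L(g,f)\le Ca^{2-1/\beta_2}\log\frac{2+V(g)}a ,
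$$
*where $C$ depends only on $M,L,P$ and the exponents.*

*Proof.* Put $E=a^{2-1/\beta_2}$. We first show that
$$
\omega_p(e,t)^2\le CtE\qquad(p\ge2,\ t>0). \tag{8}
$$
Fix $p\ge2$ and write $\beta=\beta_p$ and $h=a^{1/\beta}$. Then $a^2/h=h^{2\beta-1}\le E$. For $t>h$, (8) follows from $\omega_p(e,t)^2\le4Ma^2$. Assume from now on that $t\le h$.

For a leaf $B$, let $r_B$ be the smaller of $h$ and its $p$th side. Grouping the leaves dyadically by that side and using $2\beta>1$ gives
$$
\sum_B\frac1{r_B}\int_Be^2\le\frac{Ma^2}h+\sum_{j\ge0}\frac{2^{j+1}}h\,M(2^{-j}h)^{2\beta}\le CE. \tag{9}
$$

Let $B_t$ be the part of $B$ within $t$ of a face normal to $\mathbf e_p$. We claim that
$$
\int_{B_t}e^2\le\frac{4t}{r_B}\int_Be^2+4L^2t\,h^{2\beta-1}|B|. \tag{10}
$$
This is trivial if $t\ge r_B$. Otherwise, take $z,z'\in B$ on one line parallel to $\mathbf e_p$, within $t$ and $r_B$ respectively of the same face. Since $g$ is constant on $B$,
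$$
e(z)^2\le2e(z')^2+2L^2r_B^{2\beta}.
$$
Average over $z'$, integrate over $z$ at both faces, and integrate over the cross-section, whose area is at most $|B|/r_B$. This gives (10).

The reflected leaves tile $\mathbb R^P$. If $x$ and $x+t\mathbf e_p$ share a tile, their errors differ by at most $Lt^\beta$. Otherwise each of the two points lies in a reflected copy of some $B_t$. Therefore
$$
\omega_p(e,t)^2\le L^2t^{2\beta}+4\sum_B\int_{B_t}e^2 .
$$
Together with (9), (10) and $t^{2\beta}\le th^{2\beta-1}$, this proves (8).

By (4) and (8), each shell $2^j\le k'<2^{j+1}$ contributes at most $CE$ to $\|e\|_{\mathcal H}^2$. The frequencies with $k'=0$ contribute at most $Ma^2\le ME$.

Let $R$ be the smallest power of two exceeding $(2+V(g))^2/a^2$. Applying (5) to $g$ and (6) to $f$, the frequencies with $k'\ge R$ contribute at most
$$
C\big(V(g)^2/R+R^{1-2\beta_2}\big)\le C\big(a^2+a^{2(2\beta_2-1)}\big)\le CE,
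$$
where we used $1/\beta_2<2$. There are $\log_2R$ shells below $R$, and Proposition 3.1 completes the proof. ∎

### A.3 Concentration

Let $\mathcal B_S$ be the boxes restricting only features in $S$. Let $\mathcal B$ be the boxes restricting those and at most one other feature.

**Lemma A.4.** *Suppose $|f|\le L$ and every feature has a continuous distribution. Let $\eta=C_1\log(NP)/N$, with $C_1$ sufficiently large in terms of $s,L,\sigma$. With probability at least $1-1/N$:*

- *(a) $|(\nu_N-\nu)(g1_B)|\le\sqrt{\eta\nu(B)}+\eta$ for all $B\in\mathcal B$ and $g\in\{1,f\}$.*
- *(b) $|N^{-1}\sum_{x_n\in B}\epsilon_n|\le\sqrt{\eta\nu_N(B)}$ for all $B\in\mathcal B$.*
- *(c) Every tree rooted at a box $A\in\mathcal B_S$, with $m\ge1$ splits on any features, has total empirical gain at most $4U(A)+\eta m$.*

*For (b), and for (a) with $g=1$, the constant need not depend on $L$.*

*Proof.* Divide each coordinate into $N$ intervals of equal probability. At most $P(N+1)^{2s+2}$ members of $\mathcal B$ have endpoints on this grid, up to null sets. Every $B\in\mathcal B$ lies between grid boxes $B^-\subset B\subset B^+$ with $\nu(B^+\setminus B^-)\le2(s+1)/N$. Apply Bernstein's inequality and a union bound over grid boxes to the function $1$ and to the positive and negative parts of $f$. Sandwiching gives (a).

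Given the features, $\mathcal B$ picks out at most $P(N+1)^{2s+2}$ subsets of the sample. The sub-Gaussian tail bound and a union bound give (b).

For (c), the total gain equals $N^{-1}|\Pi y|^2$. Here $\Pi$ is the orthogonal projection onto sample vectors that vanish outside $A$, are constant on each leaf, and sum to zero. Its rank is at most $m$. Bernstein's inequality for the functions $(f-f_{A^+})^21_{A^+}$, indexed by grid boxes, gives
$$
N^{-1}|\Pi f|^2\le\nu_N\big((f-f_{A^+})^21_{A^+}\big)\le2U(A^+)+\eta/8\le2U(A)+\eta/4 .
$$
The last step uses $U(A^+)\le U(A)+4L^2\nu(A^+\setminus A)$.

Given the features, there are at most $(N+1)^{2s}(4P(N+1))^m$ possible projections. For each, a $1/2$-net of the unit sphere of its range gives
$$
\mathbb P\big\{|\Pi\epsilon|^2>8\sigma^2(m\log5+t)\big\}\le\exp(-t).
$$
Taking $t=Cm\log(NP)$ and summing over projections and over $m$ yields $N^{-1}|\Pi\epsilon|^2\le\eta m/4$ for all of them. Finally, $|\Pi y|^2\le2|\Pi f|^2+2|\Pi\epsilon|^2$. For $C_1$ large, the failure probabilities sum to at most $1/N$. ∎

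On this event, every $B\in\mathcal B$ satisfies
$$
\nu_N(B)\le2\nu(B)+3\eta,\qquad\nu(B)\le2\nu_N(B)+3\eta,\qquad\nu_N(B)(\bar y_B-f_B)^2\le C\eta. \tag{11}
$$
The first two bounds follow from (a). The third follows from (b) and
$$
\big|\nu_N\big((f-f_B)1_B\big)\big|\le C\sqrt{\eta\nu_N(B)} .
$$
This last inequality is a consequence of (a) if $\nu_N(B)\ge\eta$, and of $|f|\le L$ otherwise.

Moreover, every split of a box in $\mathcal B_S$ satisfies
$$
\hat\Delta\le8\Delta+C\eta,\qquad\Delta\le8\hat\Delta+C\eta. \tag{12}
$$
To see this, write $\Delta=Hd^2$ and $\hat\Delta=\hat H\hat d^2$, where $d$ and $\hat d$ are the differences of child means. Each mass factor lies between one half and one times the smaller child mass. Thus (11) gives $\hat H\le4H+3\eta$, $H\le4\hat H+3\eta$ and $\hat H(\hat d-d)^2\le C\eta$. Since $|d|\le2L$, (12) follows.

### A.4 Greedy Trees

**Proof of Theorem 4.1.** Lemma A.1 gives $f\in\mathcal H$. For an internal node $A$ of the final tree, let $n_A$ be the number of splits in the branch rooted at $A$. Both versions of CART have two properties:

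- No split of a leaf has empirical gain above $\lambda$.
- The branch at an internal node $A$ has total empirical gain at least $\lambda n_A$.

These are immediate for early stopping. For pruning, a violation would let us improve the criterion by adding one split or by collapsing the branch. We work on the event of Lemma A.4, taking $C_0$ large so that $\eta/\lambda$ is small.

*Step 1: every split is nearly optimal.* Suppose $A\in\mathcal B_S$ is internal. Lemma A.4(c) gives $\lambda n_A\le4U(A)+\eta n_A$, so
$$
\lambda n_A\le8U(A). \tag{13}
$$
Assumption 2 then gives $\Delta^*(A)\ge\kappa\lambda/8$. Let $\Delta_A$ be the population gain of the chosen split. Since that split maximizes $\hat\Delta$, two applications of (12) give $\Delta^*(A)\le64\Delta_A+C\eta$. For $C_0$ large, it follows that
$$
\Delta_A\ge\Delta^*(A)/128\ge\kappa\lambda/1024. \tag{14}
$$
By independence, a split outside $S$ has zero population gain. Both children therefore belong to $\mathcal B_S$. By induction from the root, so does every node.

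*Step 2: every leaf has small error.* The gain $\Delta_A$ is at most $4L^2$ times the mass of either child. By (14), every leaf $B$ has $\nu(B)\ge6\eta$ once $C_0$ is large. Then (11) gives $\nu(B)\le4\nu_N(B)$, and hence $\nu(B)(\bar y_B-f_B)^2\le C\eta$ and $|\bar y_B|\le C$.

By (12) and Assumption 2, $\kappa U(B)\le8\lambda+C\eta$. Writing $e=\hat f-f$ and using $\rho\ge1/L$, we obtain
$$
\int_Be^2\,dx\le C\lambda. \tag{15}
$$
Applying (13) at the root bounds the number of leaves by $C/\lambda$. Thus $V(\hat f)\le C/\lambda$.

*Step 3: a narrow child requires an almost constant parent.* Suppose $A$ is split along feature $p$, and let $w_A$ be the smaller of the two child widths in that direction. We claim that
$$
U(A)\le C\nu(A)\,w_A^{2\beta_p}. \tag{16}
$$
Assume by symmetry that $A_l$ is the narrower child. The density bounds give $\nu(A)/\nu(A_r)\le2L^2$, so
$$
\Delta_A=\frac{\nu(A)}{\nu(A_r)}\,\nu(A_l)(f_{A_l}-f_A)^2\le2L^2\nu(A_l)(f_{A_l}-f_A)^2. \tag{17}
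$$
Put $\Lambda=1024L^4$, and let $A'$ be the part of $A$ within $\Lambda w_A$ of its left face. If $A'\ne A$, then $\nu(A')\ge\Lambda L^{-2}\nu(A_l)$. Cutting off $A'$ is a competing split, so (14) gives
$$
\nu(A')(f_{A'}-f_A)^2\le\Delta^*(A)\le128\Delta_A .
$$
Combining this with (17) yields $|f_{A'}-f_A|\le\frac12|f_{A_l}-f_A|$. The same inequality is trivial if $A'=A$. In both cases,
$$
|f_{A_l}-f_A|\le2|f_{A_l}-f_{A'}| .
$$

The conditional mean $t\mapsto\mathbb E[f(x)\mid x\in A,\ x_p=t]$ is the ratio of the cross-sectional averages of $f\rho$ and $\rho$. By Assumption 1 it is $\beta_p$-Hölder, with a constant independent of $A$. Both $f_{A_l}$ and $f_{A'}$ are weighted averages of it within one interval of length at most $\Lambda w_A$. Hence $|f_{A_l}-f_A|\le Cw_A^{\beta_p}$. Now (17) and $\kappa U(A)\le128\Delta_A$ prove (16).

*Step 4: thin leaves are few.* Fix $p\le s$ and $0<r<1$. A leaf whose $p$th side is at most $r$ has a last ancestor $A$ that was split along $p$, and this ancestor has $w_A\le r$.

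Among all nodes split along $p$ with $w_A\le r$, take the maximal ones under inclusion. They are disjoint and cover $\Theta_p(r)$. By (13) and (16), each contains at most
$$
n_A+1\le2n_A\le C\nu(A)r^{2\beta_p}/\lambda
$$
leaves. So $\Theta_p(r)$ consists of at most $Cr^{2\beta_p}/\lambda$ leaves, and (15) gives
$$
\int_{\Theta_p(r)}e^2\le Cr^{2\beta_p}. \tag{18}
$$

*Step 5: conclusion.* Put $a=\lambda^{1/(2+\Gamma)}<1$. A leaf whose $p$th side exceeds $a^{1/\beta_p}$ for every $p\le s$ has volume above $a^\Gamma$. There are at most $a^{-\Gamma}=a^2/\lambda$ such leaves. Apply (15) to these, and (18) with $r=a^{1/\beta_p}$ to the others. This gives $\|e\|_2^2\le Ca^2$, the first claimed bound.

Both $f$ and $\hat f$ depend only on $x_S$, as do their mollifications. All other attributions vanish, so $\mathcal L(\hat f,f)$ may be computed on $[0,1]^s$. Proposition A.3 applies there by (18). Since $V(\hat f)\le C/\lambda$, it gives the second bound. ∎

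**Proof of Corollary 4.3.** Work on the event of Lemma A.4 with $s=P$. A node at depth $j$ contains $N2^{-j}+O(1)$ observations. By (a) and (11), its volume is $2^{-j}(1+O(\sqrt{\eta2^j}))$. A split at that depth therefore multiplies one side by $\frac12(1+O(\sqrt{\eta2^j}))$.

These relative errors sum to $O(\sqrt{\eta2^K})=o(1)$, so every side of every leaf is of order $2^{-K/P}$. Choose $a$ so that $a^{1/\beta}$ is half the shortest side. The condition on thin leaves in Proposition A.3 is then vacuous. By (2) and (11),
$$
\|\hat f-f\|_2^2\le C(a^2+\eta2^K)\le Ca^2,\qquad V(\hat f)\le C2^K .
$$
Proposition A.3 gives the result. ∎

### A.5 Lower Bounds

**Lemma A.5.** *For uniform features, the functions (3) satisfy Assumptions 1 and 2, with $L$ and $\kappa$ depending only on $s$ and the exponents.*

*Proof.* Splitting the series where $b^j$ is about $1/|t-t'|$ shows that $u_\beta$ is $\beta$-Hölder. This gives Assumption 1.

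Let $J$ be a $b$-adic interval of length $b^{-j}$, and compare the means of $u_\beta$ on its two halves. For $\beta<1$, term $j$ contributes a difference of $(4/\pi)|J|^\beta$. Later terms contribute zero because $b$ is even. Earlier terms contribute at most $\pi|J|^\beta/(b^{1-\beta}-1)\le(\pi/13)|J|^\beta$. The two means thus differ by at least $|J|^\beta$, and the same holds for $u_1$. Adding a function with Hölder constant $1/2$ leaves a difference of at least $|J|^\beta/2$.

Now take a box $A\in\mathcal B_S$ with sides $w_p$, and choose $p\le s$ maximizing $w_p^{\beta_p}$. Then $U(A)\le C|A|w_p^{2\beta_p}$. Its $p$th side $[l,l+w_p]$ contains a $b$-adic interval $J$ with $|J|\ge w_p/(2b)$.

Let $q(t)$ be the average of $f$ over the section $x_p=t$ of $A$. It equals $u_{\beta_p}(t)$ plus a function with Hölder constant $1/2$. So one half $J'$ of $J$ satisfies $|\int_{J'}(q-f_A)|\ge|J|^{1+\beta_p}/8$. One endpoint $\tau$ of $J'$ then satisfies $|\int_l^\tau(q-f_A)|\ge|J|^{1+\beta_p}/16$. The split at $\tau$ has gain at least
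$$
|A|\,w_p^{-2}\Big(\int_l^\tau(q-f_A)\Big)^2\ge c|A|w_p^{2\beta_p}.
$$
This proves Assumption 2. ∎

We use the following form of Assouad's argument (see Tsybakov, 2009). Let $f_0,\psi_1,\psi_2,\ldots\in\mathcal H$, where the finitely many $\psi_j$ have disjoint supports and $N\|\psi_j\|_2^2\le\sigma^2/4$. Put $f_\theta=f_0+\sum_j\theta_j\psi_j$ for signs $\theta_j$. Under uniform features and Gaussian noise, every estimator satisfies
$$
\max_\theta\mathbb E\|\hat F-\mathrm{IG}f_\theta\|^2\ge\tfrac12\sum_j\|\mathrm{IG}\psi_j\|^2. \tag{19}
$$

To prove this, give the signs a uniform prior. The likelihood factors over the disjoint supports, so the signs remain independent given the data. The Bayes risk is therefore
$$
\sum_j\mathbb E\big[\operatorname{Var}(\theta_j\mid\text{data})\big]\,\|\mathrm{IG}\psi_j\|^2 .
$$
Flipping one sign changes the law of the data by a Kullback–Leibler divergence of $2N\|\psi_j\|_2^2/\sigma^2\le1/2$. By Pinsker's inequality and convexity, the laws given $\theta_j=\pm1$ are within total variation distance $1/2$. Hence $\pi_j=\mathbb P(\theta_j=1\mid\text{data})$ satisfies $\mathbb E\min(\pi_j,1-\pi_j)\ge1/4$. The posterior variance is $4\pi_j(1-\pi_j)\ge2\min(\pi_j,1-\pi_j)$, and (19) follows.

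**Proof of Theorem 4.2.** Let $a=c_0N^{-1/(2+\Gamma')}$ with $c_0$ small. Set $w_1=a^{1/\beta_2}$ and $w_p=a^{1/\beta_p}$ for $2\le p\le s$. Boxes with these sides have volume $a^{\Gamma'}$, and at least $ca^{-\Gamma'}$ disjoint ones fit in $[1/4,3/4]^s$.

On each box place a rescaled copy $\psi_j$, of height $c_1a$, of a fixed nonnegative smooth bump. Under a shift $t$ in coordinate $p$, any signed sum of the bumps changes by at most $Cc_1a\min(1,t/w_p)$. This is at most $Cc_1t^{\beta_p}$ for $p\ge2$, and at most $Cc_1t^{\beta_2}\le Cc_1t^{\beta_1}$ for $p=1$. For small $c_1$, the sum therefore satisfies (2) with constant $1/2$.

Take $f_0=\sum_pu_{\beta_p}(x_p)$. Being additive, it has nonzero coefficients only where $W=1$, so $f_0\in\mathcal H$ for any exponents. By Lemma A.5, every $f_\theta$ satisfies Assumptions 1 and 2.

For small $c_0$ we have $N\|\psi_j\|_2^2\le CNa^{2+\Gamma'}\le\sigma^2/4$. Lemma A.2, in dimension $s$, gives $\|\mathrm{IG}\psi_j\|^2\ge ca^{2+\Gamma'}/w_2$. By (19), the risk is at least $ca^2/w_2=ca^{2-1/\beta_2}$. ∎

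### A.6 Tree Ensembles

**Lemma A.6.** *Suppose $V(g)\le V$ and $|\int_Bg|\le D\sqrt{|B|}$ for every box $B$. Then*
$$
\|g\|_{\mathcal H}^2\le C_P\,V\sum_{j\ge0}\min(D,2^{-j}V).
$$

*Proof.* On $2$-periodic functions of one variable, let $T_0$ be the mean over a period. For $r\ge1$ and $t=2^{-r}$, let $T_ru(x)$ be the mean of $u$ on $[x,x+t]$ minus its mean on $[x-t,x]$.

Put $I_0=\{0\}$ and $I_r=\{k:2^{r-1}\le|k|<2^r\}$. For $r\ge1$, the multiplier of $T_r$ has modulus $4\sin^2(\pi kt/2)/(\pi|k|t)$, which is at least $2/\pi$ on $I_r$.

For $\mathbf r=(r_1,\dots,r_P)$, let $T_{\mathbf r}$ and $I_{\mathbf r}$ be the corresponding products, and put $|\mathbf r|=\sum_pr_p$. A reflected interval indicator has at most four jumps per period. For $r\ge1$, its image under $T_r$ is bounded by one and vanishes farther than $2^{-r}$ from those jumps. Taking products and integrating over the boxes representing $g$ gives
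$$
\|T_{\mathbf r}g\|_1\le CV2^{-|\mathbf r|}.
$$

Each value of $T_{\mathbf r}g$ is a signed sum of at most $2^P$ means of $g$ over rectangles of volume $2^{-|\mathbf r|}$. Each rectangle folds into at most $2^P$ boxes in $Q$. Since also $|g|\le V$,
$$
\|T_{\mathbf r}g\|_\infty\le C\min\big(V,\,2^{|\mathbf r|/2}D\big).
$$
Consequently,
$$
\sum_{k\in I_{\mathbf r}}|c_k(g)|^2\le C\|T_{\mathbf r}g\|_1\|T_{\mathbf r}g\|_\infty\le CV2^{-|\mathbf r|/2}\min\big(D,2^{-|\mathbf r|/2}V\big).
$$

By symmetry of these bounds, it suffices to sum over $r_1\ge r_2\ge\dots\ge r_P$. On such a block, $W\le1+k_{(2)}\le2^{r_2}$ and $|\mathbf r|/2\ge r_2$. Its contribution to $\|g\|_{\mathcal H}^2$ is thus at most
$$
CV\,2^{-(r_1-r_2)/2}\,2^{-(r_3+\dots+r_P)/2}\min(D,2^{-r_2}V).
$$
Summing the geometric series in $r_1-r_2,r_3,\dots,r_P$ proves the lemma. ∎

**Proof of Theorem 4.4.** We use Lemma A.4 with $s=P$, and only its part (b) and its part (a) for the constant function. Thus $\eta=C\log N/N$ with $C$ depending only on $P$ and $\sigma$.

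*Part 1.* Let $e=g-f$, so that $|e|\le V(e)\le V$. If $|B|<\eta$, then $|\int_Be|\le V\sqrt{\eta|B|}$.

If $|B|\ge\eta$, then (a) gives $\nu_N(B)\le3|B|$. The residuals of $g$ equal $\epsilon_n-e(x_n)$, so (b) and the definition of $G$ give
$$
|\nu_N(e1_B)|\le\big(\sqrt\eta+\sqrt{G(g)}\big)\sqrt{3|B|}.
$$
The function $e1_B$ is a signed mixture of indicators of boxes contained in $B$, with total weight at most $V$. Hence (a) gives $|(\nu_N-\nu)(e1_B)|\le2V\sqrt{\eta|B|}$.

Lemma A.6 therefore applies to $e$ with $D=C(\sqrt{G(g)}+V\sqrt\eta)$. Splitting its sum at $j=\lceil\log_2N\rceil$ bounds that sum by $CD\log N+2V/N\le CD\log N$. Proposition 3.1 gives the claim. The event used does not depend on $g$.

*Part 2.* Choose $C_0$ so that $C_0\log N/N=\eta$. The quantity $G$ depends only on fitted values at the sample points. We may therefore keep one box for each subset of the sample that a box can pick out, and there are at most $(N+1)^{2P}$ of these.

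The condition $G\le\eta$ consists of two linear inequalities per nonempty subset. The program is almost surely feasible, since the data can be interpolated.

By (b), the values $f(x_n)$ satisfy the constraints. Given any measure representing $f$, merge its mass over boxes that pick out the same subset. This produces a feasible ensemble without increasing the total weight. Hence $V(\hat f)\le V(f)$, and Part 1 gives the bound.

*Part 3.* Let $B\subset[1/3,2/3]^P$ have two sides of length $h=c_0N^{-1/2}$ and all others of length $1/3$. For small $c_0$ we have $N|B|\le\sigma^2/4$. Applying Lemma A.2 to the mollifications of $1_B$ and passing to the limit gives
$$
\|\mathrm{IG}1_B\|^2\ge c|B|/h\ge ch .
$$
Both $1_B$ and $-1_B$ have leaf weight at most one. Inequality (19), with $f_0=0$ and the single function $\psi_1=1_B$, gives the lower bound $cN^{-1/2}$. ∎
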